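# Peaks and Pits: What a common penalty can select in Nash's demand game

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reulke, Touati and El-Azouzi solve generalized games by taking limits of penalized equilibria. In the two-player demand game with a convex bargaining set, the Nash solution is such a limit for every penalty common to the players. We determine how far this extends to $N$ players and compact, strictly comprehensive bargaining sets, convex or not. A Pareto profile with positive demands is a limit for every common penalty and every sequence of penalty parameters if and only if the Nash product has peaks or pits arbitrarily near it on the frontier. Strict local minima are thus as unavoidable as strict local maxima, although only peaks yield essential equilibria in van Damme's sense. For generic smooth frontiers, we also find all possible sets of feasible solutions.

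## 1 Introduction

Nash [Nas53] selected an equilibrium of the demand game by smoothing the payoffs near the boundary of the bargaining set. For two players and a convex set, van Damme [vD91] proved that the maximizer of the Nash product is the only *H-essential* equilibrium, that is, the only one that survives every smoothing. Duman and Trockel [DT24] obtained the asymmetric Nash solutions from other classes of smoothings. For nonconvex sets, Kaneko [Kan80] proposed the global maximizers of the Nash product, while [Her89, HP15] relate sequential bargaining to its stationary points.

Reulke, Touati and El-Azouzi [RTE26] define a *$\psi$-penalized solution* as an accumulation point of equilibria of games in which the constraints are replaced by growing penalties. Their Theorem 4 shows that van Damme's equilibrium is a solution of the demand game with logarithmic utilities whenever both players have the same penalty. They ask how the solutions depend on the penalty, and how the two concepts compare in more general games.

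With smooth, jointly convex penalties, the penalized equilibria of a strongly monotone game have a single limit [TLB26, Proposition 2]. The penalties of [RTE26] need only be convex in each player's own strategy, so they also apply to nonconvex bargaining sets.

In this paper, we answer both questions for common penalties in the $N$-player demand game with a compact, strictly comprehensive bargaining set.

- A positive Pareto profile is a solution for all common penalties and all parameter sequences exactly when it is a limit of peaks or of pits of the Nash product (Theorem 1).
- For a generic smooth frontier, the possible sets of feasible solutions are the compact subsets of the frontier that meet the level component of every critical point of the Nash product (Theorem 2). The number of critical points is therefore a sharp lower bound on the number of solutions.
- A positive Pareto profile is essential in van Damme's sense exactly when it is a limit of peaks (Theorem 3). So Theorem 4 of [RTE26] extends to such profiles of nonconvex sets, and its converse fails.

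Two ideas are borrowed from topology. One is the stability of homological critical values under uniform perturbations [CEH07]. The other is the displacement of critical points by a diffeomorphism, a classical way to obtain functions without critical points on open manifolds.

Section 2 gives the model and Section 3 the main results. Section 4 contains an example, and Section 5 the comparison with the concepts of Nash and van Damme. The notations are collected in the Appendix.

## 2 Model and Concept

There are $N\ge2$ players. A *gauge* is a continuous function $g:\mathbb R^N_{\ge0}\to\mathbb R_{\ge0}$ that is positively homogeneous of degree one and strictly increasing in each coordinate. Throughout, the bargaining set is $S=\{g\le1\}$ for some gauge $g$. In bargaining terms, $S$ is compact and strictly comprehensive. Its Pareto frontier is $\Gamma=\{g=1\}$, and $\Gamma_+$ is the part of $\Gamma$ on which all coordinates are positive. The Nash product is $\Pi(a)=a_1\cdots a_N$.

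Fix $M$ with $S\subset[0,M)^N$ and let $\mathcal A=[0,M]^N$. Player $i$ demands $a_i\in[0,M]$ and has utility $\log a_i$, with $\log0=-\infty$. Her individual constraint is $a\in S$, and there is no further coupled constraint. For $N=2$ and convex $S$, this is the game $\tilde B_c$ of [RTE26].

### 2.1 Common penalties

A *common penalty* is a continuous function $\psi:\mathcal A\to\mathbb R_{\ge0}$ that is convex in each $a_i$ and vanishes exactly on $S$. In the penalized game $G_\rho$, player $i$ maximizes $\log a_i-\rho\psi(a)$, or equivalently $a_ie^{-\rho\psi(a)}$.

More generally, let $w$ be continuous and convex in each variable. An *equilibrium for $w$* is a Nash equilibrium of the payoffs $a_ie^{-w(a)}$ on $\mathcal A$. We use two elementary facts.

- **(E1)** Equilibria have positive coordinates. By concavity, a positive profile at which no small deviation is profitable is an equilibrium. This applies to positive local maximizers of $\Pi e^{-w}$, so equilibria exist.
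- **(E2)** If $w_n\to w$ uniformly, every limit of equilibria for $w_n$ is an equilibrium for $w$.

Given $\rho_n\to\infty$, a *solution* is an accumulation point of a sequence of equilibria of the games $G_{\rho_n}$. The solutions form a compact set. A solution in $S$ lies on $\Gamma$, because any player can profitably raise her demand where $g<1$.

**Definition 1.** A profile is *unavoidable* if it is a solution for every common penalty and every sequence $\rho_n\to\infty$.

### 2.2 Peaks, pits and contours

**Definition 2.** Let $\Omega\subset\Gamma_+$ be nonempty and relatively open, with compact closure in $\Gamma_+$. It is a *peak* if $\max_{\overline\Omega}\Pi>\max_{\partial\Omega}\Pi$, and a *pit* if $\min_{\overline\Omega}\Pi<\min_{\partial\Omega}\Pi$. A profile in $\Gamma_+$ is a *peak point* if each of its neighborhoods contains a peak, and a *pit point* if each contains a pit.

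Strict local maximizers of $\Pi$ on $\Gamma_+$ are peak points, and strict local minimizers are pit points.

Let $X=\{x\in\mathbb R^N:\sum_ix_i=0\}$. We write a positive profile as $a_i=e^{x_i+t}$ with $(x,t)\in X\times\mathbb R$, and call $x$ its *ray*. The *height* of $g$ is the function $f(x)=-\log g(e^{x_1},\dots,e^{x_N})$. Thus
$$\Pi(a)=e^{Nt},\qquad g(a)=e^{t-f(x)}.$$
We identify $X$ with $\Gamma_+$ through the rays, so that $\log\Pi=Nf$ on $\Gamma_+$. We have $f(x)\to-\infty$ as $|x|\to\infty$. Distances between points of $\Gamma$ are measured in $\mathcal A$, and $\|\cdot\|$ is the supremum norm.

A gauge, and its height, are *regular* if the gauge is $C^\infty$ on $\mathbb R^N_{\ge0}\setminus\{0\}$ with positive partial derivatives. In that case
$$a_i\,\partial_i\log g(a)=\tfrac1N-(\nabla f(x))_i.\tag{1}$$
Hence $\nabla f$ takes values in
$$D=\{v\in X:v_i<1/N\text{ for all }i\},$$
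an open convex neighborhood of $0$ in $X$.

Conversely, let $\hat f$ be smooth with $\nabla\hat f\in D$ everywhere. Suppose that, outside a compact set, $\hat f$ differs from a regular height by a locally constant function. Then $\hat f$ is a regular height: (1) applies in the open orthant, and near the coordinate hyperplanes the gauge is only multiplied by constants.

A *contour* of a function is a connected component of one of its level sets.

**Definition 3.** The set $S$ is *generic* if $g$ is regular and the critical points of $\Pi$ on $\Gamma_+$ are nondegenerate with distinct values. A *critical contour* is a contour of $\Pi|_{\Gamma_+}$ that contains a critical point.

A generic set has finitely many critical points (Lemma 4 in the Appendix).

## 3 Main Results

We compare penalties with uniform perturbations of the height. Section 3.1 shows that critical points which survive all such perturbations give solutions. Section 3.2 turns perturbations with gradient in $D$ into penalties. The two characterizations follow in Sections 3.3 and 3.4.

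### 3.1 Sets that no penalty avoids

Since $g$ is strictly increasing, $\Gamma_+$ is the graph $a_N=\gamma(y)$ of a continuous function of $y=(a_1,\dots,a_{N-1})$, defined on an open set. In the next lemma we use $y$ as a chart of $\Gamma_+$.

**Lemma 1.** *Let $C\subset\Gamma_+$ be compact. Assume that, for some $\delta>0$, every smooth function $k$ defined near $C$ with $|k-\log\Pi|<\delta$ on $C$ has a critical point in $C$. Then $C$ contains a solution for every common penalty and every sequence $\rho_n\to\infty$.*

*Proof.* Choose a compact interval $I\subset(0,M)$ whose interior contains $\gamma(C)$, and a compact box $Q\subset(0,M)^N$ whose interior contains $C\times I$. Convolving $\rho\psi$ with a nonnegative smooth kernel gives a smooth function $w\ge0$ on $Q$, convex in each variable, with $|w-\rho\psi|\le\varepsilon$. Set
$$k(y)=\max_{z\in I}\big(\log\Pi(y,z)-w(y,z)\big).$$
The objective has negative second derivative in $z$, so it has a unique maximizer $z(y)$. For $y\in C$, comparison with $z=\gamma(y)$ gives
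$$\log z(y)-w(y,z(y))\ge\log\gamma(y)-\varepsilon .$$
Hence $z(y)\ge e^{-\varepsilon}\gamma(y)$, and $\rho\psi(y,z(y))$ is bounded. For each $\eta>0$, the function $\psi$ is bounded away from zero on $\{(y,z)\in C\times I:z\ge\gamma(y)+\eta\}$. Therefore $z\to\gamma$ and $k\to\log\Pi$ uniformly on $C$ as $\rho\to\infty$ and $\varepsilon\to0$.

For large $\rho$ and small $\varepsilon$, the maximizer is interior to $I$. Then $k$ is smooth near $C$ by the implicit function theorem, and it has a critical point $y\in C$. The profile $(y,z(y))$ is a critical point of $\log\Pi-w$. By concavity, no player has a profitable deviation from it within $Q$.

Let $\varepsilon\to0$ with $\rho$ fixed. Any limit of these profiles has the same property for $\rho\psi$, so it is an equilibrium of $G_\rho$ by (E1). Its distance to $C$ tends to zero as $\rho\to\infty$. ∎

### 3.2 Penalties with prescribed equilibria

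**Lemma 2.** *Let $f_n$ be regular heights converging uniformly to $f$, with $\sum_n\|f_{n+1}-f_n\|<\infty$. Let $P_n$ be a finite, possibly empty, set of strict local maximizers of both $f_n$ and $f_{n+1}$. There are a $C^\infty$ common penalty $\psi$ and numbers $r_n\uparrow\infty$, $e_n\to0$ such that, for large $n$:*

*(i) every equilibrium of $G_{r_n}$ is within $e_n$ of a critical point of $f_n$;*

*(ii) for $\rho\in[r_n,r_{n+1}]$, every equilibrium of $G_\rho$ is within $e_n$ of a critical point of some convex combination of $f_n$ and $f_{n+1}$;*

*(iii) for $\rho\in[r_n,r_{n+1}]$, every point of $P_n$ is within $e_n$ of an equilibrium of $G_\rho$.*

*Proof.* Add the constant $\sum_{k\ge n}(\|f_{k+1}-f_k\|+2^{-k})$ to $f_n$. This changes no gradient and gives $f_n\ge f_{n+1}+2^{-n}$. The corresponding gauges $g_n$ increase, and $g_n/g\to1$ uniformly. Fix $n_0$ with $\{g_{n_0}\le1\}\subset[0,M)^N$.

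Let $\Phi(s)=e^{s-1/s}$ for $s>0$ and $\Phi(s)=0$ otherwise. This function is smooth and nondecreasing, and for $s>0$,
$$\Phi''-\Phi'=s^{-2}(1-s^{-1})^2\,\Phi\ge0.$$
For $n>n_0$, set $w_n=\Phi(\lambda_n(g_n-1))$. It is smooth and nondecreasing in each variable, and
$$\partial_{ii}w_n\ge\lambda_n\Phi'\cdot\big(\lambda_n(\partial_ig_n)^2+\partial_{ii}g_n\big).$$
We choose $\lambda_n$ so large that $w_n$ is convex in each variable and, using Euler's identity,
$$\sum_ia_i\partial_iw_n(a)=\lambda_n\Phi'\cdot g_n(a)>N\quad\text{whenever }g_n(a)\ge\exp(2^{-n}).\tag{2}$$
With $r_k$ still to be chosen, let
$$\psi=\sum_{k>n_0}\frac{w_k}{r_k},\qquad \psi_p=\sum_{n_0<k\le p}\frac{w_k}{r_k}.$$

*First step: equilibria of the truncations.* Let $\rho\ge r_n$ and $p\in\{n,n+1\}$. An equilibrium $a$ for $\rho\psi_p$ satisfies
$$\sum_ia_i\partial_i(\rho\psi_p)(a)\le N.\tag{3}$$
By (2), this implies $g_n(a)<\exp(2^{-n})$, and hence $g_{n-1}(a)<1$. So $a$ is interior to $\mathcal A$, and the functions $w_k$ with $k<n$ vanish near $a$. By (1), the first-order conditions read
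$$1=\mu\big(\tfrac1N-(\nabla f_n)_i\big)+\mu'\big(\tfrac1N-(\nabla f_{n+1})_i\big)\quad\text{for all }i,$$
where $\mu,\mu'\ge0$, and $\mu'=0$ if $p=n$. Summing over $i$ gives $\mu+\mu'=N$. It follows that $\mu\nabla f_n+\mu'\nabla f_{n+1}=0$ at the ray of $a$.

Since $\mu+\mu'>0$, we also have $g_{n+1}(a)>1>g_{n-1}(a)$. Thus the distance from $a$ to the point of $\Gamma$ on its ray tends to zero with $n$, uniformly in $\rho$ and the $r_k$. This proves (i) for $\psi_n$ and (ii) for $\psi_{n+1}$.

*Second step: local maximizers.* Let $y\in P_n$, and take a closed ball $U\subset X$ around $y$ on which $y$ is the only maximizer of $f_n$ and of $f_{n+1}$. Maximize $\Pi e^{-\rho\psi_{n+1}}$ over the profiles in $\mathcal A$ with ray in $U$.

Scaling a maximizer down is not profitable, so it satisfies (3) and hence $g_n<\exp(2^{-n})$. Scaling it up is not profitable either, so $g_{n+1}>1$ there. Suppose its ray is not $y$, and replace the ray by $y$ while keeping $t$. This preserves $\Pi$ and lowers $g_n$ and $g_{n+1}$. The profile stays in $\mathcal A$, the earlier $w_k$ remain zero, and $w_{n+1}$ strictly decreases, a contradiction.

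All maximizers therefore have ray $y$ and are interior to the region. By (E1), this proves (iii) for $\psi_{n+1}$.

*Third step: the tails.* Equilibria are upper semicontinuous under uniform perturbations by (E2), and so are the maximizers of the second step. Thus (i) holds for $\psi$, with an additional error $1/n$, if $\|\psi-\psi_n\|$ is below a bound depending only on the $r_k$ with $k\le n$. By compactness of $[r_n,r_{n+1}]$, the same is true of (ii) and (iii) if $\|\psi-\psi_{n+1}\|$ is below a bound depending only on the $r_k$ with $k\le n+1$.

We choose the $r_k$ inductively, so large that all these bounds hold and $\|w_k\|_{C^k}/r_k\le2^{-k}$. Then $\psi$ is smooth and convex in each variable. It vanishes exactly where $g_k\le1$ for all $k$, that is, on $S$. ∎

Moving critical points creates large gradients, which may leave $D$. The next lemma removes this difficulty by first flattening the height where the change takes place.

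**Lemma 3.** *Let $f_0$ be a regular height, and let $F,\theta$ be smooth functions equal to $f_0$ outside a compact set. Assume that $\nabla F=m\nabla f_0$ with $0\le m\le1$, and that $\theta-f_0$ is supported in the interior $R$ of $\{m=0\}$. For $0<\varepsilon\le1$, the function $(1-\varepsilon)F+\varepsilon\theta$ has the same critical points as $\theta$, and the same strict local maximizers in $R$. For small $\varepsilon$ it is a regular height.*

*Proof.* On $R$, the function $F$ is locally constant, so the gradient is $\varepsilon\nabla\theta$. On the compact support of $\theta-f_0$, this lies in $D$ for small $\varepsilon$. Off that support, $\nabla\theta=\nabla f_0$ and the gradient is $((1-\varepsilon)m+\varepsilon)\nabla f_0$. The factor belongs to $(0,1]$, so this vector lies in $D$ and vanishes only when $\nabla\theta$ does. ∎

### 3.3 Unavoidable profiles

**Theorem 1.** *A profile $a^*\in\Gamma_+$ is unavoidable if and only if it is a peak point or a pit point. If it is neither, there are a $C^\infty$ common penalty and a sequence $\rho_n\to\infty$ for which it is not a solution.*

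*Proof.* Let $\Omega$ be a peak or a pit. A function uniformly close to $\log\Pi$ attains its maximum or its minimum over $\overline\Omega$ inside $\Omega$, so Lemma 1 applies to $\overline\Omega$. Since the set of solutions is closed, peak points and pit points are unavoidable.

Now assume that $a^*$ is neither. Take a closed ball $B\subset X$ around it that contains no peak and no pit. Then
$$\min_{\partial\Omega}f\le f\le\max_{\partial\Omega}f\quad\text{on every nonempty open }\Omega\subset B.\tag{4}$$
Let $B'$ be the concentric closed ball of half the radius. For each $\delta>0$, we construct a regular height within $4\delta$ of $f$ that has no critical point in $B'$. Taking $\delta=2^{-n}$, Lemma 2(i) with $\rho_n=r_n$ then completes the proof.

By Lemma 4, there is a regular height $f_0$ with finitely many critical points and $\|f_0-f\|<\delta$.

*First case: $N=2$.* Here $X$ is a line, and (4) says that $f$ is monotone on $B$, say nondecreasing. As a uniform limit of regular heights, $f$ is Lipschitz with derivative in $\overline D$. Let $v=f'$ on $B$ and $v=f_0'$ elsewhere. Choose a smooth function $\hat v$ with values in $D$ that is positive on $B$, equals $f_0'$ outside a compact set, and satisfies $\int|\hat v-v|<\delta$. The primitive of $\hat v$ that agrees with $f_0$ far to the left is the required height.

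*Second case: $N\ge3$.* Let $E$ be the set of critical values of $f_0$ and of $f_0|_{\partial B}$. It is compact, and it has measure zero by Sard's theorem. Choose a smooth function $\chi:\mathbb R\to[0,1]$ that vanishes near $E$ and equals $1$ outside a bounded set of measure less than $\delta$. Let $\sigma$ be its primitive with $\sigma(s)=s$ for very negative $s$. Then $|\sigma(s)-s|\le\delta$ for all $s$.

Call a contour of $f_0$ *inner* if it lies in the interior of $B$, and *outer* otherwise. A contour with value outside $E$ is a compact hypersurface transverse to $\partial B$. It has a product neighborhood made of contours, all of the same type as itself. Define
$$m=\chi\circ f_0\ \text{ on outer contours},\qquad m=0\ \text{ on inner contours}.$$
Near every point, $m$ is either $\chi\circ f_0$ or $0$. So $m\,df_0$ is a smooth closed form on $X$, equal to $dF$ for some $F$. Locally $F$ is a function of $f_0$, so it is constant on contours.

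The complement of the interior of $B$ is path-connected, and we normalize $F=\sigma\circ f_0$ on it. This equality then holds on all outer contours, and $F=f_0$ outside a compact set.

We claim that $\|F-f\|\le2\delta$. The bound is clear where $F=\sigma\circ f_0$. Let $\Omega$ be a component of the open set $\{F\ne\sigma\circ f_0\}$. It lies in $B$ and $m=0$ on it, so $F$ is constant on $\overline\Omega$. On $\partial\Omega$, the function $f$ is within $2\delta$ of this constant. By (4), the same holds on $\Omega$.

The critical points of $f_0$ lie in the interior $R$ of $\{m=0\}$. We claim that no component $R_0$ of $R$ is contained in $B'$. If $R_0$ is bounded, it has a boundary point $z$, which is a limit of points where $m>0$. Hence $f_0(z)\notin E$, and the contour of $z$ is outer. In its product neighborhood $m=\chi\circ f_0$, so the part of $R$ in that neighborhood is a union of whole outer contours. One of these lies in $R_0$, which proves the claim.

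In a connected manifold of dimension at least two, finitely many points can be moved into any nonempty open subset by a compactly supported diffeomorphism. So there is a diffeomorphism $T$, compactly supported in $R$, such that $\theta=f_0\circ T$ has no critical point in $B'$. By Lemma 3, $(1-\varepsilon)F+\varepsilon\theta$ is the required height for small $\varepsilon$. ∎

### 3.4 All solution sets for a generic frontier

In Theorem 1, the parameter sequence is chosen together with the penalty. For generic sets, a single penalty prescribes the whole solution set for all sequences at once.

**Theorem 2.** *Let $S$ be generic.*

*(a) For every common penalty and every sequence $\rho_n\to\infty$, the solutions in $S$ form a compact subset of $\Gamma$ that meets every critical contour.*

*(b) Let $K\subset\Gamma$ be compact and meet every critical contour. There is a $C^\infty$ common penalty for which the equilibrium set of $G_\rho$ converges to $K$ in Hausdorff distance as $\rho\to\infty$. Its solution set is thus $K$ for every sequence $\rho_n\to\infty$.*

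*Proof of (a).* Let $\ell=\log\Pi|_{\Gamma_+}$, and let $Z$ be a critical contour with value $c$. For small $\eta>0$, the component $W$ of $\{|\ell-c|<5\eta\}$ that contains $Z$ has exactly one critical point. The continua $\overline W$ decrease to $Z$ as $\eta\to0$. It therefore suffices to check the hypothesis of Lemma 1 for $\overline W$.

Suppose that $|k-\ell|<\eta$ on $\overline W$ and that $k$ has no critical point there. Write
$$U_j=W\cap\{\ell\le c+j\eta\},\qquad V_j=W\cap\{k\le c+j\eta\}.$$
The set $W\cap\{|k-c|\le4\eta\}$ is compact. By [Mil63, Theorem 3.1], the inclusions among $V_{-4},\dots,V_4$ are homotopy equivalences, and so are $U_{-3}\subset U_{-1}$ and $U_1\subset U_3$. Consider the chains
$$V_{-4}\subset U_{-3}\subset V_{-2}\subset U_{-1},\qquad U_1\subset V_2\subset U_3\subset V_4.$$
In each chain, any two consecutive inclusions compose to an isomorphism in homology. The middle inclusion is therefore an isomorphism in homology as well. Hence so is the composite $U_{-3}\subset V_{-2}\subset V_2\subset U_3$.

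But up to homotopy, $U_3$ is $U_{-3}$ with one cell attached [Mil63, Theorem 3.2]. So $H_*(U_3,U_{-3})\neq0$, a contradiction.

*Proof of (b).* Let $x_j$ be the critical points of $f$, and choose $b_j\in K$ on the contour $Z_j$ of $x_j$.

*First step: moving the critical points.* Suppose that $b_j\ne x_j$. The component of the manifold $Z_j\setminus\{x_j\}$ that contains $b_j$ accumulates at $x_j$, and in a Morse chart $Z_j$ is a cone with vertex $x_j$. So a smooth embedded arc in $Z_j$ joins $b_j$ to $x_j$.

These arcs are disjoint. Choose a compactly supported vector field $V$ whose flow runs through each of them in unit time, with $V(x_j)=0$ when $b_j=x_j$.

Let $\xi$ be a smooth, compactly supported function on $\mathbb R$ that equals $1$ at the critical values of $f$. The time-one map $T_\xi$ of the field $(\xi\circ f)V$ sends $b_j$ to $x_j$. Thus $f\circ T_\xi$ has exactly the critical points $b_j$, and it equals $f$ outside $f^{-1}(\operatorname{supp}\xi)$.

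*Second step: adding maxima.* Choose finite sets $Y_n\subset\Gamma_+$ converging to $K$ in Hausdorff distance, such that the sets $f(Y_n)$ are pairwise disjoint and contain no critical value. Then choose:

- compact neighborhoods $I_n$ of $f(Y_n)$, of measure at most $2^{-n}$, free of critical values, with $I_n\cap I_{n+1}=\emptyset$;
- smooth functions $\beta_n$, supported in $f^{-1}(I_n)$ and within $1/n$ of $Y_n$, such that $f+\beta_n$ has a strict local maximum at each point of $Y_n$;
- functions $\xi_n$ as in the first step, whose supports have measure at most $2^{-n}$ and avoid $I_{n-1}\cup I_n\cup I_{n+1}$.

Set $\theta_n=f\circ T_{\xi_n}+\beta_n$. We join $\theta_n$ to $\theta_{n+1}$ in three moves: interpolate linearly from $\xi_n$ to $\xi_{n+1}$, add $\beta_{n+1}$ linearly, and remove $\beta_n$ linearly.

Along this path, the critical points lie in $\{b_j\}_j\cup\operatorname{supp}\beta_n\cup\operatorname{supp}\beta_{n+1}$. All its functions equal $f$ outside the compact set $f^{-1}(J_n)$, where
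$$J_n=\operatorname{supp}\xi_n\cup\operatorname{supp}\xi_{n+1}\cup I_n\cup I_{n+1}.$$
The first move is continuous in the $C^1$ norm. We replace it by an inscribed polygonal path, so fine that the critical points stay within $1/n$ of the set above. The whole path is now polygonal. The two ends of each edge share either $Y_n$ or $Y_{n+1}$ as strict local maximizers.

*Third step: flattening.* Choose a smooth function $\chi_n:\mathbb R\to[0,1]$ that vanishes near $J_n$ and equals $1$ outside a bounded set of measure at most $5\cdot2^{-n}$. Let $\sigma_n$ be its primitive equal to the identity at very negative values, and let $F_n=\sigma_n\circ f$. Then $\|F_n-f\|\le5\cdot2^{-n}$.

Replace each vertex $\theta$ of the $n$-th path by $(1-\varepsilon_n)F_n+\varepsilon_n\theta$. For small $\varepsilon_n$, these functions are regular heights by Lemma 3, they are within $2^{-n}$ of $F_n$, and their consecutive distances sum to at most $2^{-n}$. Concatenating over $n$ gives a sequence of regular heights converging to $f$ with summable increments.

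A convex combination of two consecutive terms again has the form $(1-\varepsilon)F+\varepsilon\theta$ of Lemma 3. Within the $n$-th path, $F=F_n$ and $\theta$ lies on that path. At a junction, $\theta=\theta_{n+1}$ and $F$ is a convex combination of $F_n$ and $F_{n+1}$, both of which are locally constant near the support of $\theta_{n+1}-f$.

The critical points of these combinations therefore approach $K$. Moreover, consecutive terms share $Y_n$ or $Y_{n+1}$ as strict local maximizers. Parts (ii) and (iii) of Lemma 2 give the result. ∎

**Corollary 1.** *Let $S$ be generic, and let $q$ be the number of critical points of $\Pi$ on $\Gamma_+$. Every common penalty has at least $q$ solutions for every parameter sequence, and some $C^\infty$ common penalty has exactly $q$. In particular, a common penalty with a unique solution exists if and only if $q=1$.*

*Proof.* The $q$ critical contours are disjoint. Apply (a), and then (b) with one point on each contour. ∎

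**Remark 1.** The critical contour of a local extremum is a single point. Saddles occur only for $N\ge3$, and the contour of a saddle is a continuum. A saddle forces a solution with the same Nash product as its own, but the penalty can place that solution anywhere on the contour.

## 4 Example

Consider Divide-the-Dollar with a rebate: the largest demand is charged at half price. Thus $M=3$ and
$$g(a)=\sum_ia_i-\tfrac12\max_ia_i,$$
so $S$ is a union of $N$ simplices.

A local maximizer of $\Pi$ on $\Gamma_+$ maximizes $\Pi$ on one of these simplices. This gives $N$ strict maximizers, in which one player receives $2/N$ and the others $1/N$. Near the ray $x=0$,
$$f(x)=-\log\big(N-\tfrac12\big)+\frac{\max_ix_i}{2N-1}+O(|x|^2),$$
so the equal split $a_i=2/(2N-1)$ is a strict local minimizer.

There is no other local minimizer. Indeed, if $a_j$ is not a largest demand, then $\log(\Pi/g^N)$ is locally strictly concave in $\log a_j$.

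Every peak or pit contains a local extremum. By Theorem 1, the unavoidable profiles in $\Gamma_+$ are therefore exactly the $N$ maximizers and the equal split. For $N=3$:

| Profile, up to permutation | Nash product | Unavoidable |
|---|---|---|
| $(2/3,\,1/3,\,1/3)$ | $0.0741$ | yes |
| $(4/9,\,4/9,\,1/3)$ | $0.0658$ | no |
| $(2/5,\,2/5,\,2/5)$ | $0.0640$ | yes |

The middle row maximizes $\Pi$ among the profiles whose two largest demands are equal. A common penalty need not be symmetric in the demands, yet none can exclude the equal split.

## 5 Relation to other concepts

### 5.1 Nash bargaining solution

For smooth convex sets, containing the Nash solution is the only restriction on a compact set of feasible solutions. In this sense, the conclusion of Theorem 4 in [RTE26] cannot be strengthened, even for $C^\infty$ penalties.

**Corollary 2.** *Let $S$ be convex with a regular gauge. A compact set $K\subset\Gamma$ is the solution set of some common penalty if and only if it contains the Nash bargaining solution. The penalty can be chosen $C^\infty$ and independent of the parameter sequence.*

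*Proof.* A critical point of $\Pi$ on $\Gamma_+$ is a stationary point of $\log\Pi-Ng$. This function has a negative definite Hessian, because $g$ is convex. So the Nash solution is the only critical point, and it is nondegenerate. Theorem 2 applies. ∎

### 5.2 $H_c$-essential equilibrium

We recall the definition from [vD91, RTE26], written for $N$ players. Let $H_c^\epsilon$ be the set of continuous functions $h:\mathcal A\to(0,1]$ such that $h=1$ on $S$ and $\max(h,\Pi h)<\epsilon$ at distance greater than $\epsilon$ from $S$. A profile $a^*\in\Gamma_+$ is *$H_c$-essential* if, for every choice of $h^\epsilon\in H_c^\epsilon$, the games with payoffs $a_ih^\epsilon(a)$ have equilibria converging to $a^*$ as $\epsilon\to0$.

At a positive profile, a deviation in such a game is profitable exactly when it raises $\Pi h$.

**Theorem 3.** *A profile $a^*\in\Gamma_+$ is $H_c$-essential if and only if it is a peak point.*

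*Proof. Sufficiency.* We localize Nash's argument. Let $\Omega$ be a peak, and let $v=\max_{\overline\Omega}\Pi$. Let $a^\epsilon$ maximize $\Pi h^\epsilon$ among the profiles with ray in $\overline\Omega$. The maximum is at least $v$. So every accumulation point $a$ of $a^\epsilon$ belongs to $S$ and has $\Pi(a)\ge v$. It follows that $a\in\Omega$ and $\Pi(a)=v$.

Suppose that, along a subsequence converging to $a$, player $i$ has a profitable deviation to a profile $b^\epsilon$. The ray of $b^\epsilon$ is then outside $\overline\Omega$. Any limit $b$ satisfies $b\in S$, $b_{-i}=a_{-i}$ and $\Pi(b)\ge v$. Since $g$ is strictly increasing, $b=a\in\Omega$, a contradiction.

Thus $a^\epsilon$ is an equilibrium for small $\epsilon$. Applying this to peaks shrinking to $a^*$ proves sufficiency.

*Necessity.* Let $B\subset X$ be a closed ball around $a^*$ that contains no peak, and let $B'$ have half its radius. For each $\epsilon>0$, we construct $h\in H_c^\epsilon$ with no equilibrium whose ray is in $B'$.

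By Lemma 4, for small $\delta$ there is a regular height $f_0$ with finitely many critical points and $f<f_0<f+\delta$. Let $g_0$ be its gauge, and set
$$h_0=\exp\big(-\Phi(\lambda(g_0-1))\big).$$
For large $\lambda$, we have $h_0\in H_c^\epsilon$. By the computation in the first step of Lemma 2, its equilibria lie on the critical rays of $f_0$ and approach $\{g_0=1\}$ as $\lambda\to\infty$.

Fix a critical point $x_0\in B'$, and let $p_0$ be the profile $(x_0,f_0(x_0))$. The component of $\{f>f(x_0)-\delta\}$ that contains $x_0$ reaches $\partial B$, since otherwise it would be a peak in $B$. Consider the open set of profiles
$$O=\{(x,t):\ \max(f_0(x),f_0(x_0))<t<f(x)+3\delta\}.$$
It contains the lift $t=f(x)+2\delta$ of that component. It also contains the profile $p_1$ obtained by slightly raising the first demand of $p_0$, and raising $t$ joins $p_1$ to the lift within $O$.

So there are $p_1,\dots,p_L\in O$ such that consecutive profiles in $p_0,\dots,p_L$ differ in one coordinate and the ray of $p_L$ is on $\partial B$. Choose numbers
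$$\Pi(p_0)<v_1<\dots<v_L<\min_{l\ge1}\Pi(p_l).$$
Let $Q_l$ be the cube of radius $lr$ around $p_l$ in the maximum norm, and define
$$s_l(a)=v_l\max\big(0,\,1-\operatorname{dist}_\infty(a,Q_l)/r\big).$$
Take $r$ so small that the supports of these functions lie in $O\cap\{\Pi>v_L\}$, and that the support of $s_L$ has no ray in $B'$.

Carry out this construction for every critical point in $B'$, and then take $\lambda$ large. Let $h$ be the maximum of $h_0$ and all the functions $s_l/\Pi$, each extended by zero off its support. For small $\delta$, the sets $O$ lie in $\mathcal A\setminus S$ and within $\epsilon$ of $S$. So $h\in H_c^\epsilon$.

Let $a$ have its ray in $B'$. There are three cases.

- If $\Pi(a)h(a)=s_l(a)$, then $l<L$. The deviation to $a+p_{l+1}-p_l\in Q_{l+1}$ raises $\Pi h$ to at least $v_{l+1}$.
- If $h(a)=h_0(a)$ and $a$ is not an equilibrium under $h_0$, a profitable deviation stays profitable, because $h\ge h_0$.
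- If $h(a)=h_0(a)$ and $a$ is an equilibrium under $h_0$, then for large $\lambda$ it is within $r$ of one of the points $p_0$, with $\Pi(a)<v_1$. The deviation to $a+p_1-p_0\in Q_1$ is profitable.

In no case is $a$ an equilibrium. ∎

By Theorems 1 and 3, every $H_c$-essential profile in $\Gamma_+$ is unavoidable. The converse fails exactly at the pit points that are not peak points. The equal split of Section 4 is such a point, already for two players.

## 6 Future Works

For sets that are not generic, we do not know whether the avoiding penalty of Theorem 1 can be found for a parameter sequence fixed in advance. For such sets, we also have not classified the unavoidable profiles with a zero demand or described all solution sets. Frontiers with pieces parallel to an axis are outside our assumptions, because Lemma 1 uses the continuity of $\gamma$. Finally, the penalties we construct have only feasible solutions, and it would be interesting to know which infeasible solutions a common penalty can add.

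## Appendix

| Notation | Meaning |
|---|---|
| $S$, $g$ | bargaining set and its gauge |
| $\Gamma$, $\Gamma_+$ | Pareto frontier and its positive part |
| $\Pi$ | Nash product |
| $\psi$, $G_\rho$ | common penalty and penalized game |
| $X$ | space of rays, identified with $\Gamma_+$ |
| $f$ | height, equal to $\frac1N\log\Pi$ on $\Gamma_+$ |
| $D$ | set of gradients allowed for a regular height |

**Lemma 4.** *The critical set of a regular height is compact. Every height is a uniform limit of regular heights with finitely many critical points.*

*Proof.* By (1), a critical point $a\in\Gamma_+$ satisfies $a_i\partial_ig(a)=1/N$ for all $i$. The derivatives of a regular gauge are bounded on $\Gamma$, so all $a_i$ are bounded away from zero. This proves compactness.

Let $g$ be any gauge, and write $|a|=\sum_ia_i$. Let $\kappa_\delta$ be a smooth probability density supported in $[-\delta,\delta]^N$, and set
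$$g_\delta(a)=\delta|a|+\int g\Big(\big(e^{v_i}(a_i+\delta|a|)\big)_{i}\Big)\,\kappa_\delta(v)\,dv.$$
The integral is a convolution in logarithmic coordinates, so it is smooth for $a\ne0$. It is also homogeneous and nondecreasing. Hence $g_\delta$ is a regular gauge.

By homogeneity and uniform continuity, $g_\delta/g\to1$ uniformly, so the heights converge uniformly. Finally, a $C^1$-small perturbation supported near the compact critical set makes all critical points nondegenerate and keeps the gradient in $D$. There are then finitely many critical points. ∎
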